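# Dynamic Pricing and Inventory Control with Fixed Ordering Cost and Persistent Demand Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pricing and inventory control with a fixed ordering cost and backlogging when demand must be learned. For independent demand shocks, Chen, Simchi-Levi, Wang, and Zhou (2022) obtained $\widetilde O(\sqrt T)$ regret, the same order as in pricing without inventory. We show that this agreement fails for persistent shocks, and we determine the rate that replaces it.

Mean demand is linear in known features of price and date, and demand stays in a known positive range with high probability. The shock is an autoregression whose bounded i.i.d. innovations have an unknown density of bounded variation. Its unknown coefficients lie in a known low-dimensional subspace or form a mixture of geometric sequences. One algorithm attains an explicit rate, determined by the impulse response of the shock, against the optimal history-dependent policy. We prove a lower bound that matches up to logarithms whenever the coefficients are nonnegative, sum to at most one, and inflate the innovation variance at most polylogarithmically. The hard instances have a season of length two and logarithmically small innovations.

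For fractional noise with Hurst index $H\in[1/2,1]$, the minimax regret is therefore $\widetilde\Theta(T^{2H/(2H+1)})$, which runs from $T^{1/2}$ to $T^{2/3}$. Without the fixed cost it is $\widetilde O(\sqrt T)$ for every such $H$. We do not claim computational efficiency.

**Keywords:** dynamic pricing • inventory control • fixed ordering cost • long memory • switchback experiments • minimax regret

## 1. Introduction

A fixed ordering cost ties a firm's decisions together over time. An order serves several periods, and the best price in each depends on the remaining stock. With independent demands this leads to the $(s,S,\boldsymbol p)$ policy (Chen and Simchi-Levi 2004a, b).

Chen et al. (2022) showed how to learn this policy when both a parametric demand curve and the noise distribution are unknown. They stressed that the task is one of reinforcement learning and is technically harder than a bandit problem. Yet their regret is $\widetilde O(\sqrt T)$, the rate of pure pricing. This leaves a basic question: can the fixed cost make a parametric demand curve statistically harder to learn?

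We show that it can, once demand shocks persist. A persistent shock resembles a change in the demand curve. To tell the two apart, the firm must alternate between competing price plans. Without a fixed cost, it can change plans at any time. With a fixed cost, each price plan comes with its own ordering rhythm, and changing rhythm can be expensive. We solve the resulting trade-off.

### 1.1. Main Results and Contributions

The results below hold under the assumptions of Section 2.2.

**1.1.1. A Regret Formula.** Let $\Psi(\ell)$ be the largest total absolute response of demand to a unit innovation over $\ell$ consecutive periods, and let

$$\mathcal R_T=\min_{1\le \ell\le m\le\lceil\sqrt T\rceil}\left\{\frac Tm+\frac{m^2\Psi(\ell)^2}{\ell}\right\}.$$

Our algorithm has expected regret $\widetilde O(\mathcal R_T)$ without knowing $\Psi$ (Theorem 1). Its benchmark knows the demand curve and the law of the shocks, and forecasts optimally.

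**1.1.2. A Matching Lower Bound.** Suppose that the autoregressive coefficients are nonnegative, sum to at most one, and inflate the variance at most polylogarithmically. Then every policy has regret $\widetilde\Omega(\mathcal R_T)$ on one of two seasonal instances, even if it is told the law of the shocks (Theorem 2). The exponent is $2H/(2H+1)$ for fractional noise and reaches $5/8$ within a family of ARMA(1,1) processes. With no fixed cost, $\widetilde O(\sqrt T)$ is attainable in all these cases (Proposition 1).

**1.1.3. Stability Without Mixing.** A forecast error can affect profit for a very long time. We compare plans only along a common history of residuals. The difference of their continuation values is then bounded, and only one-step forecast errors are charged (Lemma 6).

**1.1.4. Switching Between Two Plans.** The algorithm simulates two inventory plans, rewards them for disagreeing on uncertain prices, and switches between them at random times. The plans react to the data that the switches generate, so the experiment is endogenous. A coupling argument shows that it still yields the required information (Lemma 7).

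### 1.2. Literature Review

**1.2.1. Literature on Pricing and Inventory Control.** Correlated demand with a known law is classical. See Johnson and Thompson (1975) and Graves (1999) for inventory control, and Yin and Rajaram (2007) for pricing with a fixed cost. Long memory arises when simple autoregressions are aggregated (Granger 1980).

For learning with independent shocks, Chen et al. (2019) and Chen et al. (2024) treat pricing without a fixed cost, and Yuan et al. (2021) treat a fixed cost without pricing. The closest work is Chen et al. (2022). We follow them in combining regression, an empirical law of residuals, dynamic programming (DP), and infrequent updates. For independent shocks, Theorem 1 recovers their order in $T$. Their theorem also covers generalized linear curves and needs only a bounded density.

**1.2.2. Literature on Bandits and Switching.** Cesa-Bianchi et al. (2013) and Dekel et al. (2014) showed that a drifting common loss forces $T^{2/3}$ regret, up to logarithms, in bandits with switching costs. Gan (2026) determines the logarithmic factor, using random switch times within blocks. Our lower bound rests on the idea of these papers that information comes from switches. Here, however, price changes are free, the switching cost must arise from inventory dynamics, and the noise filter is prescribed.

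Abélès et al. (2025) give upper bounds for linear bandits with mixing noise, without states or switching costs. Bojinov et al. (2023) study switchback designs for estimation. Choosing a pair of actions with a bonus on their difference is an idea from dueling bandits (e.g., Di et al. 2024).

## 2. Problem Formulation

There are $T\ge3$ periods, and initial inventory is $x_1=0$. In period $t$ the firm chooses a level $y_t\ge x_t$ and a price $p_t$ in a compact set $\mathcal P\subset\mathbb R$. Write $[z]$ for the projection of $z$ onto a known interval $[\underline d,\overline d]\subset(0,\infty)$. Demand is $d_t=[d_t^\circ]$, where

$$d_t^\circ=D_t(p_t)+\beta_t,\qquad D_t(p)=\eta_t(p)^\top\theta^0,\qquad \beta_t=\sum_{j=1}^{t-1}a^0_j\beta_{t-j}+\epsilon_t.$$

The feature maps $\eta_t:\mathcal P\to\mathbb R^{\mathfrak d}$ are known in advance and may include calendar effects. The innovations $\epsilon_t$ are i.i.d. with law $\mu$. The parameter $\theta^0$, the *filter* $a^0\in\mathbb R^T$, and $\mu$ are unknown.

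The firm observes $d_t$, moves to $x_{t+1}=y_t-d_t$, and earns

$$\mathfrak r_t=-k\mathbf 1\{y_t>x_t\}+(p_t-c)d_t-h(y_t-d_t).$$

The fixed cost $k\ge0$, unit cost $c\ge0$, and holding and backlogging cost $h$ are known. Charging $c$ on demand amounts to valuing terminal inventory at cost.

Let $\mathrm{OPT}$ be the supremum of expected total profit over policies that know the model and see past shocks. The regret of a policy is $\mathrm{Reg}=\mathrm{OPT}-\mathbb E\sum_t\mathfrak r_t$.

### 2.1. Filters and Their Memory

For a filter $a$, let $\pi^a=(1,-a_1,-a_2,\dots)$. Its convolution inverse $\psi^a=(1,\psi_1^a,\dots)$ is the impulse response, so $\beta=\psi^{a^0}*\epsilon$. Sequences indexed by periods vanish before period 1. Define

$$\Phi_a(\ell)=\sum_{j<\ell}|\psi^a_j|,\qquad \Psi_a(\ell)=\max_{0\le i\le T-\ell}\sum_{j=i}^{i+\ell-1}|\psi_j^a|,\qquad v(a)=\sum_{j<T}(\psi_j^a)^2.$$

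Thus $v(a^0)=\operatorname{Var}\beta_T/\operatorname{Var}\epsilon_1$. With $\bar m=\lceil\sqrt T\rceil$, put

$$\mathcal R_T(a)=\min_{1\le\ell\le m\le\bar m}\left\{\frac Tm+\frac{m^2\Psi_a(\ell)^2}{\ell}\right\}.\tag{1}$$

We have $1\le\Phi_a\le\Psi_a$ and $\Psi_a(m)\le(2m/\ell)\Psi_a(\ell)$ for $\ell\le m$. Also,

$$2\sqrt T\le\mathcal R_T(a)\le5\Psi_a(1)^2T^{2/3}.$$

Call $a$ *positive* if all $a_j\ge0$ and $\sum_ja_j\le1$.

### 2.2. Assumptions and Discussion

The firm knows a number $L\ge2$ for which the following conditions hold.

**(A1)** All of $|p|$, $c$, $k$, $\overline d$, and $1/\underline d$ are at most $L$. The function $h$ is convex, with $|x|/L\le h(x)\le L|x|$.

**(A2)** The law $\mu$ has mean zero and support in $[-L,L]$. Its total variation distance from its translate by $e$ is at most $L|e|$.

**(A3)** With probability at least $1-L/T^2$, we have $D_t(p)+\beta_t\in[\underline d,\overline d]$ for all $t\le T$ and $p\in\mathcal P$.

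**(B1)** Each $\eta_t$ is continuous, $\|\eta_t(p)\|_2\le L$, and $\|\theta^0\|_2\le L$.

**(B2)** The filter $a^0$ lies in a known subspace $\mathcal A\subset\mathbb R^T$ of dimension $q$. Moreover, $\|a^0\|_1\le L$ and $\Psi_{a^0}(1)\le L$.

Assumption (A2) covers centered, bounded innovations with a density of bounded variation, such as uniform ones. It implies that the density is at most $L$. By Hoeffding's inequality, (A3) holds if $|\epsilon_t|\le\sigma$ and mean demand stays $\sigma\sqrt{8v(a^0)\ln T}$ inside its range. Section 6.2 removes the need to know $\mathcal A$ for a nonparametric family of filters.

We write $X\lesssim X'$ if $X\le CX'$ for a factor $C$ that is a fixed polynomial in $L,\mathfrak d,q,\ln T$. In statements using $\widetilde O$ and $\widetilde\Theta$, these parameters may be polylogarithmic in $T$.

**Lemma 1.** *Restricting policies to $|y_t|\le Y:=2L^2$ does not change $\mathrm{OPT}$.*

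*Proof.* Modify a policy successively at $t=1,2,\dots$, keeping its prices.

If $y_t>Y$, replace it by $\max\{x_t,\overline d\}$ and keep later levels. This adds at most one order, at $t+1$. If $x_t\ge\overline d$, it also removes the order at $t$ and does not raise the holding cost. Otherwise it saves at least $(Y-\overline d)/L\ge k$ in holding cost.

If $y_t<-Y$, replace it by $0$, and replace each later level by its maximum with the new starting inventory. This adds at most one order and saves at least $Y/L\ge k$ in period $t$. Each later level is unchanged or raised to a nonpositive value, so later costs do not increase. ∎

## 3. The Proposed Algorithm

We describe and analyze the algorithm as if it observed $d_t^\circ$. In practice it substitutes $d_t$. Its one-period profits are $\lesssim1$ in absolute value in either case, by Lemma 2. By (A3), the substitution therefore changes regret by $\lesssim1$.

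### 3.1. Confidence Sets

A *model* is a pair $M=(\theta,a)$ with $\|\theta\|_2\le L$, $a\in\mathcal A$, and $\|a\|_1\le L$. The true model is $M^0$. The forecast of $M$ is

$$f_t^M(p)=\eta_t(p)^\top\theta+\sum_{j<t}a_j\big(d^\circ_{t-j}-\eta_{t-j}(p_{t-j})^\top\theta\big).$$

Let $\alpha$ be the coordinates of $a$ in an orthonormal basis of $\mathcal A$. Then $f_t^M(p)=\langle w^M,Z_t(p)\rangle$, where $w^M=(\theta,\alpha,\alpha\otimes\theta)$ and $Z_t(p)$ is observable. We have $\|w^M\|_2\le2L^2$. With $Z_t=Z_t(p_t)$, set

$$\Lambda_t=I+\sum_{s<t}Z_sZ_s^\top,\qquad \bar w_t=\Lambda_t^{-1}\sum_{s<t}Z_sd_s^\circ.$$

The first *epoch* starts in period 1. An epoch that starts at $\tau$ lasts as long as $\det\Lambda_t\le2\det\Lambda_\tau$. It uses the confidence set

$$\mathcal C=\left\{M:\|w^M-\bar w_\tau\|_{\Lambda_\tau}\le L\sqrt{\ln\det\Lambda_\tau+2\ln T}+2L^2\right\}.$$

If this set is empty, use $\{(0,0)\}$. Fix any $\widehat M=(\hat\theta,\hat a)\in\mathcal C$ for the epoch, and define the pseudometric

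$$b_t(p,p')=\min\Big\{1,\max_{(\theta,a)\in\mathcal C}\big|(\eta_t(p)-\eta_t(p'))^\top(\theta-\hat\theta)\big|\Big\}.$$

It measures uncertainty about the *difference* in demand between two prices.

An epoch is a *calibration epoch* if two models in $\mathcal C$ have $\Phi_a(\ell)>3\Phi_{a'}(\ell)$ for some $\ell\le\bar m$. Otherwise it is a *planning epoch*.

### 3.2. Residuals and Imputed Profits

The residual of period $t$ is $\omega_t=d_t^\circ-f_t^{\widehat M}(p_t)$. Let $\hat\mu_n$ be the empirical law of $\omega_1,\dots,\omega_n$ after projection onto $[-L,L]$. Let $n(t)$ be the largest power of two below $t$. We set $n(1)=0$ and let $\hat\mu_0$ be the point mass at zero.

Using the current $\hat\theta$ for all $s\le t$, put $\hat\beta_s=d_s^\circ-\eta_s(p_s)^\top\hat\theta$. Within the epoch,

$$\hat\beta_t=\sum_{j<t}\hat a_j\hat\beta_{t-j}+\omega_t.\tag{2}$$

The *imputed demand* at price $p$ is $\hat d_t(p)=[\eta_t(p)^\top\hat\theta+\hat\beta_t]$. At the posted price it equals $d_t$.

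A *plan* $u$ is a nonanticipating sequence $(\tilde y_t,\tilde p_t)\in[-Y,Y]\times\mathcal P$. Its inventory is $\tilde x_1=0$ and $\tilde x_{t+1}=\tilde y_t-\hat d_t(\tilde p_t)$. A plan may move inventory in either direction, at cost

$$\kappa(z)=\begin{cases}K|z|,&z<k/K,\\ k,&z\ge k/K,\end{cases}\qquad K=13L^4.$$

Its *imputed profit* is

$$F(u)=\sum_t\Big\{-\kappa(\tilde y_t-\tilde x_t)+(\tilde p_t-c)\hat d_t(\tilde p_t)-h\big(\tilde y_t-\hat d_t(\tilde p_t)\big)\Big\}.$$

To *implement* a plan, the firm posts $\tilde p_t$ and sets

$$y_t=\begin{cases}\max\{x_t,\tilde y_t\},&\tilde y_t-\tilde x_t\ge k/K,\\ x_t,&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 2.** *Implementing a plan $u$ gives $\sum_t\mathfrak r_t\ge F(u)$ and $|y_t|\lesssim1$ on every path.*

*Proof.* Put $z_t=\tilde y_t-\tilde x_t$. Call $t$ an ordering period if $z_t\ge k/K$. Call it a reset if, in addition, $x_t\le\tilde y_t$. Real orders occur only at resets, where the plan pays $k$ and $y_t=\tilde y_t$.

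Consider a stretch without resets. Real inventory starts at most at $Y$, so it is at most $-Y$ after $4L^3+1$ periods. From then on, any ordering period would be a reset. In a nonordering period, $\tilde y_t\le\tilde y_{t-1}-\underline d/2$, which can happen at most $8L^3$ times in a row. The stretch therefore has at most $13L^3$ periods.

The gap $|y_t-\tilde y_t|$ does not grow in ordering periods and grows by at most $|z_t|$ in other periods. Hence it is $\lesssim1$. Since $h$ is $L$-Lipschitz, the extra holding cost is at most $13L^4\sum|z_t|$, summed over nonordering periods. The plan pays exactly this amount through $\kappa$. ∎

### 3.3. Dynamic Optimization of Two Plans

The *disagreement* and the *score* of two plans are

$$B(u^1,u^2)=\sum_tb_t(\tilde p_t^1,\tilde p_t^2),\qquad \Sigma(u^1,u^2)=F(u^1)+F(u^2)+\lambda B(u^1,u^2),$$

where $\lambda=L(K+3L)$.

A planning epoch is divided into *windows* of length $\hat m$, the largest $m\le\bar m$ with $m^2\Phi_{\hat a}(m)\le T$. In a window starting at $t_0$, the plans maximize their expected score over the window as if the residuals were i.i.d. with law $\hat\mu_{n(t_0)}$.

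Explicitly, (2) expresses imputed demands in terms of the residuals. Let $\mathbf x$ be the pair of inventories and $\mathbf u$ the pair of current actions. Let $Q_t(\mathbf x,\mathbf u,\omega_{<t},e)$ be the period-$t$ score plus $J_{t+1}$ at the resulting state when $\omega_t=e$. The recursion is

$$J_t(\mathbf x,\omega_{<t})=\max_{\mathbf u}\int Q_t(\mathbf x,\mathbf u,\omega_{<t},e)\,\hat\mu_{n(t_0)}(de),\tag{4}$$

with $J=0$ after period $\min\{t_0+\hat m-1,T\}$. Compactness and continuity give measurable maximizers. The window is abandoned if the epoch ends first.

### 3.4. The Algorithm

**Algorithm 1.** Maintain two plans $u^1,u^2$ throughout the horizon.

1. At the start of each epoch, compute $\mathcal C$ and $\widehat M$.
2. In a calibration epoch, both plans use level $0$ and one fixed price. In a planning epoch, they follow (4).
3. Divide each epoch into *blocks*. A block ends with the first period in which the disagreement accumulated within it reaches $1$, or when the epoch ends. Blocks need not align with windows.
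4. At the start of each block, draw $U$ uniformly from $[0,1]$ and $\chi$ uniformly from $\{1,2\}$, independently.
5. Let $t_*$ be the first period of the block in which accumulated disagreement, including that period's, reaches $U$. The *live plan* copies $u^1$ before $t_*$ and $u^\chi$ from $t_*$ to the end of the block.
6. Implement the live plan by (3).

### 3.5. Regret Convergence

**Theorem 1.** *Under (A1)–(A3), (B1), and (B2), Algorithm 1 satisfies*

$$\mathrm{Reg}\lesssim\mathcal R_T(a^0).$$

*In particular, $\mathrm{Reg}\lesssim T^{2/3}$ for every such filter.*

The theorem needs no concavity of revenue and no sign condition on the filter.

## 4. Regret Analysis

Write $\Psi=\Psi_{a^0}$ and $\mathcal R=\mathcal R_T(a^0)$, and fix a minimizing pair $(\ell,m)$ in (1). Let $\mathcal F_t$ contain $\epsilon_1,\dots,\epsilon_t$ and all policy randomization.

An epoch is *valid* if $M^0\in\mathcal C$, and *good* if it is a valid planning epoch. In a good epoch,

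$$\Phi_a(j)\le3\Psi(j)\qquad\text{for all }(\theta,a)\in\mathcal C,\ j\le\bar m.\tag{5}$$

### 4.1. Bounds on Estimation Errors

Define the forecast width

$$\Delta_t=\min\Big\{1,\max_{M,M'\in\mathcal C}|f_t^M(p_t)-f_t^{M'}(p_t)|\Big\}.$$

Let $\delta_t$ be the total variation distance between $\mu$ and the law of $\omega_t$ given $\mathcal F_{t-1}$.

**Lemma 3.** *All epochs are valid with probability at least $1-1/T$. On every path, the number of epochs and $\sum_t\Delta_t^2$ are $\lesssim1$. Moreover, $\mathbb E\sum_t\delta_t\lesssim\sqrt T$.*

*Proof.* We have $d_t^\circ=\langle w^{M^0},Z_t\rangle+\epsilon_t$, with predictable $Z_t$ and conditionally $L$-sub-Gaussian noise. For such a regression, Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/T$,

$$\|w^{M^0}-\bar w_t\|_{\Lambda_t}\le L\sqrt{\ln\det\Lambda_t+2\ln T}+\|w^{M^0}\|_2\quad\text{for all }t.$$

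This proves validity. Since $|\beta_t|\le L^2T$, we have $\ln\det\Lambda_{T+1}\lesssim1$, which bounds the number of epochs.

Within an epoch starting at $\tau$, the determinant condition gives $\Lambda_t\preceq2\Lambda_\tau$. Therefore

$$\Delta_t^2\lesssim\min\{1,\|Z_t\|^2_{\Lambda_t^{-1}}\}\le2\ln\frac{\det\Lambda_{t+1}}{\det\Lambda_t},$$

and the sum telescopes. In valid epochs, (A2) gives $\delta_t\le L\Delta_t$. The Cauchy–Schwarz inequality completes the proof. ∎

For $\Theta\ge1$, let $\mathcal E_n(\Theta)$ be the supremum of $|\int G\,d(\hat\mu_n-\mu)|$ over $\Theta$-Lipschitz functions with $|G|\le1$. We need its dependence on $\Theta$ to be a square root, whereas a Wasserstein bound would be linear.

**Lemma 4.** *For $n\ge1$, $\ \mathbb E\,\mathcal E_n(\Theta)\lesssim\sqrt{\Theta/n}+\sqrt T/n$.*

*Proof.* Let $\bar\mu_n$ be the average of the conditional laws of the $n$ projected residuals. Its total variation distance from $\mu$ is at most $n^{-1}\sum_{t\le n}\delta_t$, which accounts for the second term.

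Put $\nu=\hat\mu_n-\bar\mu_n$. Orthogonality of martingale differences gives $\mathbb E\,\nu(S)^2\le\mathbb E\,\bar\mu_n(S)/n$ for each Borel set $S$. Partition $[-L,L]$ into $\lceil2L\Theta\rceil$ intervals $I$ of length at most $1/\Theta$. Integration by parts gives, simultaneously for all admissible $G$,

$$\Big|\int_IG\,d\nu\Big|\le|\nu(I)|+\Theta\int_I|\nu(I\cap(z,\infty))|\,dz.$$

The right side has expectation at most $2\sqrt{\mathbb E\,\bar\mu_n(I)/n}$. Sum over $I$ and apply Cauchy–Schwarz. ∎

**Lemma 5.** *The expected number of periods outside good epochs is $\lesssim\sqrt T$.*

*Proof.* Invalid epochs contribute at most one period in expectation. Consider a valid calibration epoch. For a model in $\mathcal C$, write $\pi^a*\psi^{a^0}=(1,\varrho_1,\varrho_2,\dots)$ and set $\varrho_0=0$. Then $\psi^{a^0}=\psi^a+\varrho*\psi^a$.

If $\sum_{j<\bar m}|\varrho_j|\le1/2$, it follows that $\frac23\Phi_{a^0}\le\Phi_a\le2\Phi_{a^0}$ on $\{1,\dots,\bar m\}$. In a calibration epoch this cannot hold for all models. So some $M=(\theta,a)\in\mathcal C$ has $\sum_{j<\bar m}\varrho_j^2\ge1/(4\bar m)$. For this model,

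$$f_t^{M^0}(p_t)-f_t^M(p_t)=(\varrho*\epsilon)_t+(\pi^a*\xi)_t,\qquad \xi_t=\eta_t(p_t)^\top(\theta^0-\theta).\tag{6}$$

Cut the epoch into stretches of $2\bar m$ periods. Condition on the past at the start of a stretch that fits within the horizon, and evaluate (6) as if the price stayed fixed throughout it. The last term of (6) is then deterministic.

We use the following fact (Rudelson and Vershynin 2015): if independent variables have densities at most $L$, then any linear combination with coefficients of Euclidean norm one has density at most $\sqrt2L$. In each of the last $\bar m$ periods of the stretch, (6) therefore has density at most $2L\sqrt{2\bar m}$. Its absolute value is at most $1/(24L\sqrt{\bar m})$ with probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$ it exceeds this threshold in at least $\bar m/2$ periods. Thus every stretch, with conditional probability at least $1/2$, either is the last of its epoch or contributes at least $1/(1152L^2)$ to $\sum_t\Delta_t^2$. By Lemma 3, the expected number of stretches is $\lesssim1$. ∎

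### 4.2. Stability of the DP Recursion

**Lemma 6.** *For any plans $u,u'$ whose period-$t$ actions are $\mathcal F_{t-1}$-measurable,*

$$\mathbb E\big[\Sigma(u,u')-\Sigma(u^1,u^2)\big]\lesssim\mathcal R.$$

*Proof.* One-period scores are $\lesssim1$ in absolute value. By Lemma 5, it suffices to treat good epochs.

*Step 1: Window length.* Let $m_0=\max\{1,\lfloor T/(6\mathcal R)\rfloor\}$. Then $m_0\le m$ and $T/m_0\le12\mathcal R$. Also, $m\Psi(m)\le2m^2\Psi(\ell)/\ell\le2\mathcal R$. If $m_0>1$, then (5) gives

$$m_0^2\Phi_{\hat a}(m_0)\le3m_0\,m\Psi(m)\le T.$$

Hence $\hat m\ge m_0$ and $\Phi_{\hat a}(\hat m)\le\Theta:=T/m_0^2$. Good epochs therefore contain $\lesssim\mathcal R$ windows.

*Step 2: Regularity.* The action set in (4) does not depend on the state, and inventory enters only through the $K$-Lipschitz function $\kappa$. Thus

$$|J_t(\mathbf x',\omega_{<t})-J_t(\mathbf x,\omega_{<t})|\le K\|\mathbf x'-\mathbf x\|_1\lesssim1.\tag{7}$$

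Changing $\omega_t$ by $e$ changes imputed demand $j$ periods later by at most $|\psi_j^{\hat a}e|$. Fix any rule that maps later residuals to actions. Its remaining score then changes by $\lesssim\Phi_{\hat a}(\hat m)|e|$. Taking the supremum over rules shows that $Q_t$ has Lipschitz constant $\lesssim\Theta$ in its last argument.

*Step 3: Comparison.* Let $(\mathbf x_t,\mathbf u_t)$ belong to the algorithm's pair and $(\mathbf x_t',\mathbf u_t')$ to the competing pair. Put

$$G_t(e)=Q_t(\mathbf x'_t,\mathbf u'_t,\omega_{<t},e)-Q_t(\mathbf x_t,\mathbf u_t,\omega_{<t},e),$$

$$A_t=J_t(\mathbf x_t',\omega_{<t})-J_t(\mathbf x_t,\omega_{<t}).$$

Both terms of $G_t$ use the same residual history, so (7) gives $|G_t|\lesssim1$ and $|A_t|\lesssim1$. Optimality of $\mathbf u_t$ gives $\int G_t\,d\hat\mu_n\le A_t$, where $n=n(t_0)$. The realized difference of period-$t$ scores is

$$G_t(\omega_t)-A_{t+1}\le\Big(G_t(\omega_t)-\int G_t\,d\hat\mu_n\Big)+A_t-A_{t+1}.$$

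The last two terms telescope to $\lesssim1$ in each window, including an abandoned one. The term in parentheses has conditional expectation $\lesssim\delta_t+\mathcal E_n(\Theta)$.

Each $\hat\mu_n$ is used in at most $n+\bar m$ periods, and $\mathcal E_n\le2$. Summing over the $O(\ln T)$ values of $n$ and applying Lemmas 3 and 4 gives a total of $\lesssim\mathcal R+\sqrt T+\sqrt{\Theta T}\lesssim\mathcal R$. ∎

### 4.3. Information from Switching

**Lemma 7.** *The number $N_B$ of blocks satisfies $\mathbb EN_B\lesssim\mathcal R$.*

*Proof.* At most $T/m$ blocks are longer than $m$. Lemma 3 bounds the blocks that are last in their epoch, and Lemma 5 bounds those outside good epochs.

Condition on the history before a block of a good epoch, excluding that block's draws $U,\chi$. Define two events:

- $\mathsf S$: the block has length at most $m$ and is not the last of its epoch.
- $\mathsf I$: the block is the last of its epoch, or its periods contribute at least $\ell/(24\,\mathfrak d\,m\Psi(\ell))^2$ to $\sum_t\Delta_t^2$.

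By Lemma 3, $\mathsf I$ occurs for $\lesssim m^2\Psi(\ell)^2/\ell\le\mathcal R$ blocks on every path. We bound the probability of $\mathsf S$ by that of $\mathsf I$.

*Step 1: An ideal law.* Through the end of the block, the algorithm's prices and data are functions of $U$, $\chi$, and the residuals. Let $\widetilde\Pr$ be the law under which the residuals are i.i.d. $\mu$ and independent of $(U,\chi)$.

Couple real and ideal residuals maximally, one period at a time. The probability of a mismatch by the end of the block is at most

$$\bar\delta=\mathbb E\sum_{t\in\text{block}}\delta_t.$$

So each of $\mathsf S$ and $\mathsf I$ has real and ideal probabilities within $\bar\delta$ of each other.

*Step 2: A useful switch time.* Fix the whole future residual sequence, and continue the algorithm as if the epoch lasted until $T$. By (2) and (4), the sequence $\hat\beta$ and both plans then do not depend on $(U,\chi)$. For $\mathsf S$ to be possible, the disagreement must reach $1$ within $m$ periods. Suppose that it does.

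Split the block into at most $2m/\ell$ consecutive pieces of length at most $\ell$. Let $\mathcal W$ run from $t_*$ to the end of its piece. The disagreement in $\mathcal W$ is less than $\ell/(4m)$ only if $U$ lies less than $\ell/(4m)$ below the accumulated disagreement at the end of some piece. Thus, with probability at least $1/2$ over $U$,

$$\sum_{t\in\mathcal W}b_t(\tilde p_t^1,\tilde p_t^2)\ge\frac{\ell}{4m}.\tag{8}$$

*Step 3: A useful coin.* From the compact set $\{\theta-\hat\theta:(\theta,a)\in\mathcal C\}$, choose a basis of its span with maximal volume. By Cramer's rule, every element of the set has coefficients in $[-1,1]$ in this basis. This is a barycentric spanner (Awerbuch and Kleinberg 2008). Given (8), some $M=(\theta,a)\in\mathcal C$ therefore satisfies

$$\sum_{t\in\mathcal W}|\xi_t'|\ge\frac{\ell}{4\mathfrak dm},\qquad \xi_t'=\mathbf 1\{t\in\mathcal W\}\big(\eta_t(\tilde p_t^2)-\eta_t(\tilde p_t^1)\big)^\top(\theta-\hat\theta).$$

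With $\xi_t=\eta_t(p_t)^\top(\theta-\hat\theta)$, the forecasts differ by

$$f_t^M(p_t)-f_t^{\widehat M}(p_t)=\omega_t-(\pi^a*\hat\beta)_t+(\pi^a*\xi)_t.\tag{9}$$

Changing $\chi$ from $1$ to $2$ changes (9) on $\mathcal W$ by exactly $\pi^a*\xi'$. The sequence $\xi'$ vanishes before $\mathcal W$ and equals $\psi^a*(\pi^a*\xi')$. Hence (5) gives

$$\sum_{t\in\mathcal W}|\xi'_t|\le3\Psi(\ell)\sum_{t\in\mathcal W}|(\pi^a*\xi')_t|.$$

For at least one value of $\chi$, the absolute values of (9) thus sum over $\mathcal W$ to at least $\ell/(24\mathfrak dm\Psi(\ell))$. This number is below $1$, so it also bounds $\sum_{\mathcal W}\Delta_t$ from below.

By Cauchy–Schwarz, $\mathsf I$ occurs for this value of $\chi$. If the epoch actually ends within the block, then $\mathsf I$ occurs by definition. We have shown that $\widetilde\Pr(\mathsf I)\ge\widetilde\Pr(\mathsf S)/4$.

*Step 4: Summation.* Step 1 now gives $\Pr(\mathsf S)\le4\Pr(\mathsf I)+5\bar\delta$. Sum over blocks and use $\mathbb E\sum_t\delta_t\lesssim\sqrt T$. ∎

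### 4.4. Completing the Proof of Theorem 1

Let $u$ be the live plan, and let $u'$ copy the other plan in each period. They exchange roles at most twice per block, and an exchange affects only the $\kappa$ terms of one period. Each block has disagreement at most $2$. Therefore

$$B(u,u')=B(u^1,u^2)\le2N_B,\qquad \Sigma(u^1,u^2)-F(u)-F(u')\lesssim N_B.\tag{10}$$

Run any informed policy with $|y_t^*|\le Y$ on the same shocks, and regard its actions as a plan $u^*$. Before projection, its imputed and true demands differ by

$$(\eta_t(p_t^*)-\eta_t(p_t))^\top(\hat\theta-\theta^0).$$

In valid epochs, they thus differ after projection by at most $Lb_t(p_t^*,p_t)$. We have $\kappa(z)\le k\mathbf 1\{z>0\}$ for $z\ge0$, and imputed profit is $(K+3L)$-Lipschitz in each demand. So, when all epochs are valid,

$$\sum_t\mathfrak r_t^*\le F(u^*)+\lambda B(u^*,u)\le\Sigma(u^*,u')-F(u')+\lambda B(u,u').$$

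Subtract $F(u)$ and apply Lemma 2 and (10). Invalid epochs occur with probability at most $1/T$, so

$$\mathbb E\sum_t(\mathfrak r_t^*-\mathfrak r_t)-\mathbb E\big[\Sigma(u^*,u')-\Sigma(u^1,u^2)\big]\lesssim1+\mathbb EN_B.$$

Lemmas 1, 6, and 7 complete the proof. ∎

## 5. A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $T\ge3$, let $a$ be any positive filter, and put $v=v(a)$. Take $\mathcal P=[2,4]$, $k=10$, $c=0$, and $h(x)=x^++2x^-$.*

*There are two instances with filter $a$ that differ only in $\theta^0$ and satisfy Section 2.2 with $\mathfrak d=4$, $q\le1$, and $L\le C_0\sqrt{v\ln T}$. Their demand curves are Lipschitz and nonincreasing, with an additive season of length two. Every policy has, on at least one of them,*

$$\mathrm{Reg}\ge\frac{c_0\,\mathcal R_T(a)}{\sqrt v\,\ln T}-C_0.$$

Theorems 1 and 2 thus match up to logarithms for each positive filter with polylogarithmic $v(a)$. In this section, $C$ denotes absolute constants.

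### 5.1. The Two Instances

Let $\phi(z)=\min\{1,(1-100z)^+\}$. For $0<\zeta\le1/200$, define

$$D_t^\pm(p)=2+3\cdot\mathbf 1\{t\text{ odd}\}+(3\mp\zeta)\phi(p-2)+(2\pm\zeta)\phi(p-3).$$

Take $[\underline d,\overline d]=[1,11]$ and $\sigma=1/(200\sqrt{8v\ln T})$. Let $\mu$ have density $\frac{15}{16\sigma}(1-x^2/\sigma^2)^2$ on $[-\sigma,\sigma]$.

By Hoeffding's inequality, the event $\Omega=\{\max_t|\beta_t|\le1/200\}$ has probability at least $1-2T^{-3}$. The assumptions follow with $L=C/\sigma$. We let the policy observe $d_t^\circ$, which can only help it.

Raising a price in $[2.01,3)$ to $3$, or one in $[3.01,4)$ to $4$, leaves demand unchanged and raises revenue. We may therefore assume that

$$p_t=i_t+z_t/100,\qquad i_t\in\{2,3,4\},\quad z_t\in[0,1),$$

with $z_t=0$ when $i_t=4$.

A *cycle* starts in period 1 or with an order, and lasts until just before the next order or until $T$. It is *regular* if it has length two and is one of the following:

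- It starts in an odd period and uses $(i_t,i_{t+1})=(3,3)$.
- It starts in an even period and uses $(i_t,i_{t+1})=(2,4)$.

These two rhythms turn out to be equally profitable when $\zeta=0$. Moving from one to the other requires an irregular cycle.

Let $\nu_t=z_t$ in regular cycles and $\nu_t=1$ otherwise. Let $\gamma_t=3$ for odd $t$ and $\gamma_t=2$ for even $t$. Put

$$N=\sum_t\nu_t,\qquad W=\sum_t\gamma_t\mathbf 1\{i_t=3\},\qquad\overline W=\sum_t\gamma_t\ge2T.$$

**Lemma 8.** *Every policy satisfies*

$$\mathrm{Reg}_+\ge\zeta\,\mathbb E_+(\overline W-W)+\tfrac14\mathbb E_+N-C,\qquad \mathrm{Reg}_-\ge\zeta\,\mathbb E_-W+\tfrac14\mathbb E_-N-C.$$

*Proof.* *Step 1: Safety stock.* Let $\varphi(x)=x+h(x)=2x^++x^-$. The two-period forecast error is $X_t=(1+a_1)\epsilon_t+\epsilon_{t+1}\in[-3\sigma,3\sigma]$, where we extend the shocks by one period. Let $s^*=\min_o\mathbb E\varphi(o-X_t)\le6\sigma$.

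Suppose that a cycle starts at $t$. If it used the regular integer prices for two periods, its final inventory, ignoring projection, would be $o_t-X_t$ for some $\mathcal F_{t-1}$-measurable $o_t$. Let $\bar o_t$ be the projection of $o_t$ onto $[-3\sigma,3\sigma]$, and put $S_t=\varphi(\bar o_t-X_t)$. Then

$$S_t\le\min\{12\sigma,\varphi(o_t-X_t)\},\qquad \mathbb E[S_t\mid\mathcal F_{t-1}]\ge s^*.$$

Let $g_t=13$ for odd $t$ and $g_t=6$ for even $t$. Charge the fixed cost to every cycle, which understates total profit by at most $10$. We claim that, on $\Omega$, a cycle starting at $t_0$ earns at most

$$\sum_{t\in\text{cycle}}\Big(g_t-\frac{s^*}2+\gamma_t\big(\beta_t\pm\zeta\mathbf 1\{i_t=3\}\big)-\frac{\nu_t}4\Big)+s^*-S_{t_0}.\tag{11}$$

*Step 2: Irregular cycles.* Number the periods of the cycle $1,\dots,n$, and let $I_j$ be the ending inventories. Put $c_j=\min\{j-1,2\}$.

We have $h(I)\ge\rho I$ for every $\rho\in[-2,1]$. Use $\rho=c_{j+1}-c_j$ for $j<n$ and $\rho=-c_n$ for $j=n$. Summation by parts gives $\sum_jh(I_j)\ge\sum_jc_jd_j$. The cycle thus earns at most $-10+\sum_j(p_j-c_j)d_j$.

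Without noise and with $\zeta=0$, the values of $(i-c_j)D_t(i)$ for $i=2,3,4$ are as follows.

| | $c_j=0$ | $c_j=1$ | $c_j=2$ |
|---|---|---|---|
| $t$ odd | 20, 21, 20 | 10, 14, 15 | 0, 7, 10 |
| $t$ even | 14, 12, 8 | 7, 8, 6 | 0, 4, 4 |

Sum these values over the cycle and subtract $10+\sum g_t$. The result is:

- zero for a regular cycle;
- at most $-1$ for any other cycle with $n=2$;
- at most $-2$ for $n=1$;
- at most $-2(n-2)$ for $n\ge3$.

It is therefore at most $-n/2$ for every irregular cycle.

Three corrections remain. Noninteger prices add at most $0.11$ per period. Weighting the noise and the perturbation by $\gamma_t$ instead of $i_t-c_j$ changes at most $0.03$ per period. The terms involving $s^*$ and $S_{t_0}$ lower (11) by at most $15\sigma\le0.075$ per period. The total is below $1/4$, so (11) holds.

*Step 3: Regular cycles.* Here $i_t-c_j=\gamma_t$ and $h(I_1)+h(I_2)\ge d_2+\varphi(I_2)$. With integer prices, (11) follows from the table and $S_{t_0}\le\varphi(o_{t_0}-X_{t_0})$.

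Raising a price by $z/100$ lowers demand by some $x\ge1.9z$. It loses at least $2x$ of margin, gains at most $0.11z$ of revenue, and lowers $\varphi(I_2)$ by at most $x$. The net loss is at least $z$, so (11) holds in general.

*Step 4: Expectations.* Put $\Gamma=\sum_t(g_t-s^*/2)$. Cycle starts are predictable, so the terms $s^*-S_{t_0}$ have nonpositive expected sum. Off $\Omega$, total profit exceeds the sum of (11) by at most $CT^2$. Hence

$$\mathbb E_\pm\sum_t\mathfrak r_t\le\Gamma\pm\zeta\,\mathbb E_\pm W-\tfrac14\mathbb E_\pm N+C.$$

An informed policy can repeat either regular cycle with integer prices and with $o_t$ attaining $s^*$. On $\Omega$ this is feasible, has $I_1>0$, and attains equality in (11). Off $\Omega$, its profit is at least $-CT^2$. The odd rhythm gives $\mathrm{OPT}_+\ge\Gamma+\zeta\overline W-C$, and the even rhythm gives $\mathrm{OPT}_-\ge\Gamma-C$. ∎

### 5.2. Distinguishing the Instances

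Put $\iota_t=\phi(p_t-3)-\phi(p_t-2)\in[0,1]$. Given the same observed history, the conditional means of $d_t^\circ$ in the two instances differ by $2\zeta(\pi^a*\iota)_t$.

In a regular cycle, $|\iota_t-\mathbf 1\{i_t=3\}|=z_t$. Adjacent regular cycles have the same rhythm. Thus $|\iota_t-\iota_{t-1}|\le\nu_t+\nu_{t-1}$, and

$$\mathcal V:=\sum_{t\ge2}|\iota_t-\iota_{t-1}|\le2N.$$

**Lemma 9.** *Let $a$ be positive and $1\le m\le T$. Every sequence $\iota$ in $[0,1]$ with length at most $T$ and variation $\mathcal V$ satisfies*

$$\sum_t(\pi^a*\iota)_t^2\le(1+\mathcal V)\sum_{\ell\le m}\Psi_a(\ell)^{-2}+T\Psi_a(m)^{-2}.$$

*Proof.* The number $\psi_j^a$ is the probability that a possibly terminating renewal process with step law $a$ visits $j$. Restarting the process at its first visit to an interval shows that $\Psi_a=\Phi_a$.

Put $\bar a_j=1-\sum_{i\le j}a_i$. Conditioning on the last visit before $\ell$ gives $\sum_{j<\ell}\psi_j^a\bar a_{\ell-1-j}=1$. Since $\bar a$ is nonincreasing, $\bar a_{\ell-1}\le1/\Psi_a(\ell)$.

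Suppose first that $\iota$ is binary. In the $\ell$th period of a constant run, $|(\pi^a*\iota)_t|\le\bar a_{\ell-1}$. There are $1+\mathcal V$ runs, which proves the bound.

In general, write $\iota_t=\int_0^1\mathbf 1\{\iota_t>x\}\,dx$. The variations of these binary sequences integrate to $\mathcal V$, so Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* Let $\mathcal R=\mathcal R_T(a)$, so that $2\sqrt T\le\mathcal R\le T+1$. Put

$$r=\frac{c_0\mathcal R}{\sqrt v\ln T},\qquad \zeta=\frac{20r}T.$$

For small $c_0$ we have $\zeta\le1/200$. We may assume that $r\ge1$, since regret is nonnegative.

Suppose that both regrets are less than $r-C$, with $C$ from Lemma 8. By that lemma and Markov's inequality, the event

$$E=\{\mathcal V\le160r,\ W\ge\overline W/2\}$$

has $\Pr_+(E)\ge0.9$ and $\Pr_-(E)\le0.05$. Stop the experiment as soon as a chosen price takes the variation above $160r$, before that period's demand is observed. The event $E$ is determined by the stopped data and the policy's random seed.

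Take $m=\lceil2T/\mathcal R\rceil\le\min\{\bar m,4T/\mathcal R\}$. Since $T/m\le\mathcal R/2$, definition (1) gives $\Psi_a(\ell)^{-2}\le2m^2/(\ell\mathcal R)$ for all $\ell\le m$. By Lemma 9, on every stopped path,

$$\sum_t(\pi^a*\iota)_t^2\le CT^2\left(\frac{r\ln T}{\mathcal R^3}+\frac1{\mathcal R^2}\right).$$

The density $f$ of $\mu$ has $\int((\sqrt f)')^2=5/(2\sigma^2)$. So the two conditional laws of $d_t^\circ$ have Hellinger affinity $1-\varepsilon_t$, with $\varepsilon_t\le5\zeta^2\sigma^{-2}(\pi^a*\iota)_t^2$. For small $c_0$, every stopped path satisfies

$$\sum_t\varepsilon_t\le Cv\ln T\left(\frac{r^3\ln T}{\mathcal R^3}+\frac{r^2}{\mathcal R^2}\right)\le\frac14.$$

The geometric mean of the two joint densities equals $\prod_t(1-\varepsilon_t)$ times a probability density. Their affinity is therefore at least $3/4$, and their total variation distance is at most $\sqrt{1-9/16}<0.7$. This contradicts the probabilities of $E$. ∎

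## 6. Consequences and Examples

### 6.1. No Fixed Ordering Cost

The next result identifies the fixed cost as the source of the larger exponents. It uses the near-feasibility of myopic ordering, as in Johnson and Thompson (1975).

**Proposition 1.** *If $k=0$ and the assumptions of Section 2.2 hold, then some policy has $\mathrm{Reg}\lesssim\sqrt T$ for every filter.*

*Proof.* Write $f_t=f_t^{M^0}$, and let

$$\rho_t=\mathbb E\big[\max_p\operatorname{dist}(f_t(p)+\epsilon_t,[\underline d,\overline d])\,\big|\,\mathcal F_{t-1}\big].$$

By (A3) and $|\beta_t|\le L^2T$, we have $\mathbb E\sum_t\rho_t\lesssim1$. Jensen's inequality gives $|f_t(p)-[f_t(p)]|\le\rho_t$. Up to an error $\lesssim\rho_t$, the conditional expected profit of $(y,p)$ is therefore

$$(p-c)[f_t(p)]-\bar h\big(y-[f_t(p)]\big),\qquad \bar h(z)=\mathbb Eh(z-\epsilon_1).\tag{12}$$

Use the epochs of Section 3.1. Let $p_t$ maximize $\max_{M\in\mathcal C}(p-c)[f_t^M(p)]$. Let $z_t\in[-L,L]$ minimize $\int h(z-e)\,\hat\mu_{n(t)}(de)$. Implement the plan with levels $\tilde y_t=[f_t^{\widehat M}(p_t)]+z_t$.

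In valid epochs, this plan falls short of the maximum of (12) by $\lesssim\Delta_t+\mathcal E_{n(t)}(1)$. By Lemmas 3 and 4, these terms have expected sum $\lesssim\sqrt T$. By Lemma 2, it remains to bound the adjustment costs $K(\tilde x_t-\tilde y_t)^+$.

The sequence $z_t$ changes $O(\ln T)$ times. So, up to errors with expected absolute sum $\lesssim\sqrt T$,

$$\tilde x_t-\tilde y_t=-\epsilon_{t-1}-f_t(p_t)\qquad(t\ge2).$$

The right side is at most $L+\rho_t$. Let $F_\mu$ be the distribution function of $\mu$. The right side is positive only if $F_\mu(\epsilon_{t-1})\le F_\mu(-f_t(p_t))$. The first of these variables is uniform, and the second has mean at most $L/T^2$ by (A3). Comparing each with $1/T$ bounds the probability by $(1+L)/T$. ∎

### 6.2. Unknown Memory

Call $a$ a *geometric mixture* if $a_j=\int_{[0,1)}(1-\rho)\rho^{j-1}\,\Pi(d\rho)$ for a nonnegative measure $\Pi$ of mass at most one. Such filters are positive. They admit a common low-dimensional approximation, in the spirit of Hazan et al. (2017).

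**Corollary 1.** *There is a subspace $\mathcal A$, depending only on $T$ and of dimension $O(\ln^2T)$, with the following property. When run with $\mathcal A$ and $2L$, the policies of Theorem 1 and Proposition 1 attain their bounds for every geometric mixture satisfying (A1)–(A3) and (B1).*

*Proof.* The function $z\mapsto\int(1-\rho)\rho^{z-1}\Pi(d\rho)$ is analytic and bounded by $1$ on $\operatorname{Re}z>1$. For $i\ge2$, expand it around $3\cdot2^{i-1}$ in the disc of radius $2^i$. By Cauchy's estimates, the Taylor polynomial of degree $n$ has error at most $2^{-n}$ on $[2^i,2^{i+1})$.

Let $\mathcal A$ consist of the sequences that are arbitrary at lags $1,2,3$ and polynomial of degree at most $\lceil7\log_2T\rceil$ on each such range. Then some $a'\in\mathcal A$ has $\|a'-a\|_1\le T^{-6}$.

The identity $\psi^{a'}=\psi^a+\psi^a*(a'-a)*\psi^{a'}$ and the bounds $0\le\psi^a_j\le1$ give $\max_{j<T}|\psi_j^{a'}-\psi_j^a|\le2T^{-5}$. Hence $\Psi_{a'}\le2\Psi_a$ and $\mathcal R_T(a')\le4\mathcal R_T(a)$.

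By (A2) and sequential coupling, the two shock processes are within $L^2T^{-4}$ in total variation. We may assume that $T\ge L$, since the claim is otherwise trivial. The instance with filter $a'$ then satisfies Section 2.2 with $2L$. By Lemmas 1 and 2, the regrets on the two instances differ by $\lesssim1$. ∎

Table 1 evaluates (1) for three families of geometric mixtures. In each, $v(a)=O(\ln T)$. One algorithm therefore attains all the listed rates, and Theorem 2 shows that each is minimax optimal up to logarithms.

**Table 1.** Minimax regret with a fixed ordering cost, up to logarithmic factors

| Shock process | Order of $\Psi(\ell)$ | Order of $\mathcal R_T$ |
|---|---|---|
| AR(1) with a fixed coefficient in $[0,1)$ | $1$ | $\sqrt T$ |
| ARMA(1,1) defined below, with correlation time $\tau\ge4$ | $1+\min\{\ell,\tau\}/\sqrt\tau$ | $\sqrt T+\min\{\sqrt{\tau T},\ \tau^{-1/6}T^{2/3}\}$ |
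| Fractional noise with fixed $H\in(1/2,1]$ | $\ell^{H-1/2}$ | $T^{2H/(2H+1)}$ |

In the second row, $a_j=\tau^{-1/2}(1-\tau^{-1/2}-\tau^{-1})^{j-1}$. This gives $\psi_j=\tau^{-1/2}(1-1/\tau)^{j-1}$ for $j\ge1$, so $v\le2$. The minimum of $\Psi(\ell)^2/\ell$ over $\ell\le m$ has order $1/m+\min\{\tau^{-1/2},\tau/m\}$, which gives the listed rate. The rate peaks at $T^{5/8}$ when $\tau=T^{1/4}$, so a longer correlation time does not always make learning harder.

In the third row, $\pi^a$ has generating function $(1-z)^{H-1/2}$, and $\Pi$ is the $\mathrm{Beta}(3/2-H,\,H-1/2)$ law. Here $\psi_j$ has order $(j+1)^{H-3/2}$. The choice $\ell=m$ is optimal up to constants, and (1) reduces to minimizing $T/m+m^{2H}$. The case $H=1/2$ is independent noise.

## 7. Conclusion and Future Research

Persistent shocks and a fixed ordering cost are each compatible with square-root regret when the other is absent. Together they can raise the minimax exponent to any value up to $2/3$. For positive filters with polylogarithmic variance inflation, formula (1) gives the rate up to logarithms.

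Several questions remain. Our lower bound uses a seasonal term to keep two ordering rhythms apart, and innovations that shrink logarithmically with $T$. We do not know whether these features can be removed, or whether (1) is tight for filters with negative coefficients. The DP in (4) carries the forecast history in its state, and a computationally efficient version would be valuable. Finally, our method imputes demand at unposted prices from an observed shock, so censored demand would require a different approach.
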